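\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gX}{\mathcal X}
\newcommand{\gF}{\mathcal F}
\newcommand{\gV}{\mathcal V}
\newcommand{\gC}{\mathcal C}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\RB}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{Semi-Infinitely Constrained Reinforcement Learning Is Inherently Sequential: A Cubic Law for Samples and Rounds}
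\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-infinitely constrained Markov decision process (SICMDP) has one cost constraint for each point of a set $Y\subset\RB^m$. We determine how its sample complexity depends on the number $R$ of rounds in which the learner may query a generative model. With $S$ states, $A$ actions and accuracy $\epsilon$, the answer is
\[
\frac{SA}{\epsilon^2}\Big(1+\frac{m}{R^3}\Big),
\]
up to logarithmic factors and powers of the effective horizon $H$, provided $S\gtrsim m^{5/3}$, $\epsilon\lesssim Hm^{-1/3}$ and $H$ is at least logarithmic in $S$. Thus about $m^{1/3}$ rounds are necessary and sufficient to remove the statistical cost of the constraints, whereas one round is optimal for MDPs with at most one constraint. The lower bound is information-theoretic and embeds pointer chasing in linear constraints on the occupancy measure. The upper bound charges the policy a toll for sudden changes in its demand for samples. For unrestricted $Y$ we also obtain the sharp dependence on $H$: the complexity stays at $S^{2-o(1)}AH^3/\epsilon^2$ with $S^{o(1)}$ rounds, and falls to the unconstrained rate $\tO(SAH^3/\epsilon^2)$ with $\sqrt S$ rounds.
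\end{abstract}

\section{Introduction}
Many applications of reinforcement learning impose safety or resource requirements on the policy. The constrained Markov decision process (CMDP) expresses finitely many of them as bounds on expected costs \cite{altman}. A requirement that must hold at every location, or for every value of an uncertain parameter, gives a continuum of constraints. Zhang, Peng, Yang and Zhang \cite{source} introduced the SICMDP to model this case.

The basic statistical question is whether the continuum makes learning harder. Write $H=1/(1-\gamma)$ for the effective horizon. An unconstrained MDP can be solved with $\widetilde\Theta(SAH^3/\epsilon^2)$ queries to a generative model \cite{azar,aky}. So can a CMDP with one constraint, if a violation of $\epsilon$ is allowed \cite{vaswani}. In both cases all queries can be chosen in advance. This matters when each round of data collection is a separate experiment or simulation job. The model-based algorithm of \cite{source} also collects its data once, and uses $\tO(S^2A^2H^3/\epsilon^2)$ samples. Since this bound does not involve $Y$, its authors suggest that the constraints add no statistical difficulty.

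We show that the constraints do have a cost, which can be paid in samples or in rounds, and we find the rate of exchange. With $R$ rounds, an $m$-dimensional family of constraints multiplies the sample complexity by $1+m/R^3$. The decay in $R$ is only polynomial. In particular, logarithmically many rounds improve on a single round by only logarithmic factors.

Our lower bound, $\widetilde\Omega\big(SAH^3\epsilon^{-2}(1+m/R^3)\big)$, holds for all algorithms. We complement it with two batched algorithms. B-CPO is a policy optimization method that uses $\tO\big(SA\epsilon^{-2}(H^7+H^4m/R^3)\big)$ samples. It matches the lower bound in $S,A,m,R$ and $\epsilon$, but not in $H$. B-CRL works with occupancy measures and uses $\tO\big(SAH^3\epsilon^{-2}(1+S/R^2)\big)$ samples for an arbitrary family of constraints. All our results concern samples and rounds. We make no claim of computational efficiency.

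\section{Related work}
For episodic problems with convex constraints on an $n$-dimensional return, Miryoosefi and Jin \cite{mj} give a bound with an extra factor $\min\{n,S\}$. Jin and Sidford \cite{js} solve MDPs and constrained mixing MDPs by stochastic mirror descent on the linear program. Their bounds are linear in $SA$, but the queries are chosen one iteration at a time. B-CRL builds on this primal--dual formulation. Recent work treats online CMDPs \cite{liu}, multi-objective planning \cite{wang} and exchange methods for SICMDPs \cite{epo}. For unconstrained episodic MDPs, near-optimal regret is possible with a number of batches that does not depend on $S$ \cite{batch}. We know of no earlier tradeoff between samples and rounds for SICMDPs.

The closest work concerns multi-distribution learning from $k$ data sources \cite{hjz}. Zhang et al.\ \cite{zzcdl} reuse samples there by bounding the sum of the running maxima of the weights of Hedge. Haghtalab, Montasser and Qiao \cite{hmq} use lazily increased sampling caps to obtain near-optimal agnostic sample complexity in $\tO(\sqrt k)$ rounds. They prove polynomial round lower bounds in an oracle abstraction of the problem, and show that the realizable overhead is roughly $k^{\Theta(1/R)}$. Our quotas are inspired by these two papers. We control their growth by a different device, a toll, which also works when the occupancy measure is unknown.

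The other ingredients we borrow are classical: solving games by no-regret play \cite{fs}, running Hedge at each state \cite{ekm}, Russian roulette sampling \cite{hh}, pointer chasing \cite{nw} and soft covering \cite{wyner}. Chain constructions also underlie oracle lower bounds for parallel convex optimization \cite{bubeck} and matrix games \cite{ks}.

\section{The SICMDP Model}\label{sec:model}
Following \cite{source}, an instance consists of finite sets $\gS$ and $\gA$ of sizes $S$ and $A$, a kernel $P$, an initial law $\mu$, a discount factor $\gamma$, a reward $r$, and a cost $c_y$ and threshold $u_y$ for each $y\in Y$. The functions $r$ and $c_y$ map $\gX=\gS\times\gA$ to $[0,1]$. Only $P$ is unknown.

Policies may be randomized and history dependent. The occupancy measure of $\pi$ is $\nu_\pi(x)=(1-\gamma)\sum_{h\ge0}\gamma^h\PB_\pi(x_h=x)$, so the discounted value of a function $f$ is $V_f^\pi(\mu)=H\ip{\nu_\pi}{f}$. The occupancy measures form a polytope, and each of them is attained by a stationary policy \cite{altman}. The problem is
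\begin{equation}\label{eq:M}\tag{M}
\max_\pi\ V_r^\pi(\mu)\quad\text{s.t.}\quad V_{c_y}^\pi(\mu)\le u_y\ \text{ for all }y\in Y.
\end{equation}

\begin{assumption}\label{as:feas}
Problem \eqref{eq:M} is feasible. We write $\pi^*$ for an optimal policy.
\end{assumption}

\begin{assumption}\label{as:lip}
The set $Y\subset\RB^m$ is compact, and $y\mapsto c_y(x)$ and $y\mapsto u_y$ are $L_y$-Lipschitz for $\|\cdot\|_\infty$.
\end{assumption}

\begin{definition}
In each round, an \emph{$R$-round algorithm} chooses a number of queries for every $x\in\gX$, using earlier answers and private randomness. It receives that many independent draws from $P(\cdot\mid x)$. It \emph{uses $N$ samples} if it never makes more than $N$ queries in total. It is \emph{$(\epsilon,\delta)$-optimal} if, with probability at least $1-\delta$, its output satisfies $V_r^{\hat\pi}(\mu)\ge V_r^{\pi^*}(\mu)-\epsilon$ and $V_{c_y}^{\hat\pi}(\mu)\le u_y+\epsilon$ for all $y$.
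\end{definition}

We assume $0<\epsilon\le H$ throughout. A tilde hides powers of logarithms of the problem parameters, including $1/\epsilon$, $1/\delta$ and, where relevant, $L_y\,\mathrm{diam}(Y)$.

We reduce \eqref{eq:M} to zero-sum games. For a compact set $\gF\subset[0,1]^{\gX}$, put
\[
F(w)=\max_{f\in\gF}\ip wf,\qquad v=\min_\pi F(\nu_\pi).
\]
A policy $\hat\pi$ and a number $\hat v$ form a \emph{$\Delta$-solution} of $\gF$ if $F(\nu_{\hat\pi})-\Delta\le\hat v\le v+\Delta$. Truncating the thresholds at $H$, we may assume $u_y\in[0,H]$. For $z\in[0,1]$, let $\gF_z$ be the closure of
\[
\big\{\tfrac12(1+c_y-u_y/H):y\in Y\big\}\cup\big\{\tfrac12(1+z-r)\big\}.
\]

\begin{lemma}\label{lem:red}
Let $\alpha=\epsilon/(55H)$ and $J=1+\lceil\log_2(1/\alpha)\rceil$. An $\epsilon$-optimal policy can be selected from $11\alpha$-solutions of $J$ adaptively chosen games $\gF_z$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:common}.\end{proof}

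\section{Algorithms}\label{sec:alg}
Each algorithm below solves one game, and is called $J$ times as in Lemma~\ref{lem:red}. Put
\[
W=\lceil R/(2J)\rceil,\qquad \iota=\big\lceil C_0\log\big(2SAH/(\alpha\delta)\big)\big\rceil,
\]
where $C_0$ is a large absolute constant. A call uses at most $2W-1$ rounds. Its first round does not depend on $z$, so the first rounds of all calls can be merged. The total is at most $1+J(2W-2)\le R$ rounds.

Answers are stored unread, and each is taken from storage at most once. There are two stores. The \emph{table} holds equally many answers for every pair and is filled in the first round. Each pair also has a \emph{buffer}, which is refilled in every round. An algorithm gives up if a store runs out or if it would exceed its budget of rounds or samples.

Both algorithms run for $T$ steps, where $W$ divides $T$. They share the following mechanism, with parameters $q_0$, $p$ and $U$.
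\begin{itemize}
\item Each pair has a \emph{quota} $q_t(x)$, with $q_1(x)=q_0$. Step $t$ produces a set $C_t$ of \emph{closed} pairs, whose quota was too small. The policy pays a \emph{toll} on $C_t$.
\item The quota of $x$ doubles after every $p$th step in which $x\in C_t$.
\item Steps are grouped into \emph{phases}, and $\tau$ denotes the first step of the current phase. Step $t$ opens a new phase if $T/W$ divides $t-1$, or if $\|q_t-q_\tau\|_1>U/W$. Each phase begins with one round of queries.
\end{itemize}

\begin{lemma}\label{lem:quota}
Let $w_1,\dots,w_T$ be probability vectors on $\gX$ and let $\Lambda\le2^{\iota-1}q_0$. Suppose $q_t(x)\le\Lambda w_t(x)$ whenever $x\in C_t$. Then:
\begin{enumerate}
\item[(i)] every pair belongs to at most $p\iota$ of the sets $C_t$;
\item[(ii)] if $(\Lambda/p)\sum_tw_t(C_t)\le U$, then $\|q_T-q_1\|_1\le U$ and there are at most $2W-1$ phases.
\end{enumerate}
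\end{lemma}
\begin{proof}See Appendix~\ref{app:common}.\end{proof}

By (i), every fixed policy pays little toll. The regret bounds of the two players will then show that the learner also pays little, and (ii) turns this into a bound on the number of rounds.

\subsection{The B-CPO Algorithm}
We first replace the constraint functions by a finite subset that is an $\alpha$-net for $\|\cdot\|_\infty$. Partitioning either $Y$ or $[0,1]^{\gX}$ into cubes gives $\log|\gF|=\tO(\min\{m,SA\})$. A $10\alpha$-solution of the finite game is an $11\alpha$-solution of the original game.

Let $T$ be the least multiple of $W$ that is at least $6000H^4\iota/\alpha^2$, and set
\begin{gather*}
d=\log|\gF|+\iota,\qquad B=\lceil d/H^3\rceil,\qquad \bar H=\lceil H\iota\rceil,\qquad U=24BH\iota,\\
q_0=4\bar H\iota+\Big\lceil\frac{2U}{W^3}\Big\rceil,\qquad p=\Big\lceil\frac{\alpha T}{H\iota}\Big\rceil,\qquad
\eta=\sqrt{\frac d{TU}},\qquad \zeta=\frac1{3H}\sqrt{\frac\iota T}.
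\end{gather*}

A \emph{rollout} of $\pi$ draws a length $G$ with $\PB(G=h)=(1-\gamma)\gamma^h$ for $h\ge0$, and generates pairs $x_0,\dots,x_G$. When it starts from $\mu$, the last pair has law $\nu_\pi$, and the expected number of visits to $x$ is $H\nu_\pi(x)$.

The constraint player learns from \emph{guarded} rollouts, which start from $\mu$ and read from the buffers. The pairs whose quota has outgrown their buffer are
\[
N_t=\big\{x:q_t(x)>\max\{q_\tau(x),Wq_0\}\big\}.
\]
Let $W_t(x)=W$ on $N_t$ and $W_t(x)=1$ elsewhere. The \emph{load} of a pair counts its visits in the current step. After each rollout, every pair with load at least $q_t(x)/W_t(x)$ is closed for the rest of the step.

Each guarded rollout independently receives a \emph{permit} with probability $1/W$. It is abandoned on reaching a closed pair, or on reaching $N_t$ without a permit. That last visit reads no sample and adds no load. The weight of the rollout is $\omega=0$ if it is abandoned, $\omega=W$ if it is completed and meets $N_t$, and $\omega=1$ otherwise. Its gain vector is $g(f)=\omega f(x_G)$.

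\begin{algorithm}[htb]
\caption{B-CPO}
\begin{algorithmic}
\STATE Fill the table with $T\bar H$ answers per pair. Let $\pi_1$ be the uniform policy and $\lambda$ be uniform on $\gF$.
\FOR{$t=1,\dots,T$}
\STATE If a phase opens, refill each buffer to $2T(q_t(x)/W+q_0)$ unread answers.
\STATE Reset the loads to zero and reopen all pairs.
\FOR{$i=1,\dots,B$}
\STATE Record $\lambda_{t,i}=\lambda$. Run a guarded rollout of $\pi_t$, with weight $\omega_{t,i}$ and gain $g_{t,i}$.
\STATE Multiply each $\lambda(f)$ by $\exp(\eta g_{t,i}(f))$ and normalize.
\ENDFOR
\STATE Let $C_t$ be the set of closed pairs, $\bar f_t=\frac1B\sum_{i,f}\lambda_{t,i}(f)f$ and $\ell_t=\bar f_t+2H\ind_{C_t}$.
\STATE Draw one length $G$ and take $G$ answers per pair from the table. From every $x_0\in\gX$, roll out $\pi_t$ using the $h$th answers for the $h$th transition, and set $\widehat Q_t(x_0)=\ell_t(x_G)$.
\STATE Set $\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp(-\zeta\widehat Q_t(s,a))$. Update the quotas.
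\ENDFOR
\STATE {\bfseries Return} the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$, and $\hat v=\frac1{TB}\sum_{t,i}\ip{\lambda_{t,i}}{g_{t,i}}$.
\end{algorithmic}
\end{algorithm}

As in \cite{vaswani}, the mixture picks one of its stationary policies at time zero and then follows it.

\subsection{The B-CRL Algorithm}
B-CRL maintains a probability vector $w_t$ on $\gX$, and a second player enforces the flow equations. A \emph{restart transition} from $x$ is a draw $s'$ from $\gamma P(\cdot\mid x)+(1-\gamma)\mu$, which needs at most one stored answer.

Let $\gV=(\alpha\mathbb Z\cap[0,3H])^{\gS}$ and $T_0=\lceil3600H\iota/\alpha^2\rceil$. Suppose first that $W\le T_0$. Let $T$ be the least multiple of $W$ that is at least $T_0$, and set
\[
d=\log|\gV|+\iota,\quad B=\lceil d\rceil,\quad U=60B\iota,\quad q_0=\iota,\quad p=\Big\lceil\frac{\alpha T}{10H\iota}\Big\rceil,\quad \eta=\frac\alpha{600H}.
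\]
If $W>T_0$, we replace $W$ by $T_0$. Every step then opens a phase, and we omit the term $U/W$ from the refill level.

\begin{algorithm}[htb]
\caption{B-CRL}
\begin{algorithmic}
\STATE Fill the table with $T$ answers per pair. Let $w_1$ be uniform on $\gX$ and $\lambda$ be uniform on $\gV$.
\FOR{$t=1,\dots,T$}
\STATE If a phase opens, refill each buffer to $\lceil4(T/W)(q_t(x)+U/W)\rceil$ unread answers.
\STATE Let $C_t=\{x:Bw_t(x)>q_t(x)\}$, and choose $f_t\in\gF$ with $\ip{w_t}{f_t}=F(w_t)$.
\FOR{$i=1,\dots,B$}
\STATE Record $\lambda_{t,i}=\lambda$ and draw $x=(s,a)\sim w_t$.
\STATE If $x\notin C_t$, draw a restart transition $s'$ using the buffer. Multiply each $\lambda(V)$ by $1+\xi-6\xi^2$, where $\xi=\eta(V(s')-V(s))$, and normalize.
\ENDFOR
\STATE Let $V_t=\frac1B\sum_{i,V}\lambda_{t,i}(V)V$. For every $x=(s,a)$, draw a restart transition $s'$ using the table, and set $\ell_t(x)=f_t(x)+V_t(s')-V_t(s)+10H\ind_{C_t}(x)$.
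\STATE Set $w_{t+1}(x)\propto w_t(x)/(1+\eta\ell_t(x))$. Update the quotas.
\ENDFOR
\STATE {\bfseries Return} $\hat\pi(a\mid s)\propto\bar w(s,a)$ and $\hat v=F(\bar w)$, where $\bar w=\frac1T\sum_tw_t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Sample Complexity of B-CPO}\label{sec:cpo}

\begin{theorem}\label{thm:cpo}
Suppose Assumptions~\ref{as:feas} and~\ref{as:lip} hold and $1\le R\le H/\epsilon$. Then B-CPO is $(\epsilon,\delta)$-optimal with at most $R$ rounds, and its number of samples is
\[
\tO\left(\frac{SA}{\epsilon^2}\Big(H^7+\frac{H^4\min\{m,SA\}}{R^3}\Big)\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cpo}.\end{proof}

Every pair needs a reserve of samples, in case the policy starts to use it heavily in the middle of a phase. Three factors of about $1/R$ reduce this reserve. A phase lasts for a $1/R$ fraction of the run. Because of the toll, newly popular pairs carry only a $1/R$ fraction of the traffic. Finally, so small a fraction can be sampled at rate $1/R$ and reweighted by $R$ at little cost in variance.

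\subsection{Sample Complexity of B-CRL}\label{sec:crl}

\begin{theorem}\label{thm:crl}
Suppose Assumption~\ref{as:feas} holds, and let $Y$ and $R\ge1$ be arbitrary. Then B-CRL returns a stationary policy, is $(\epsilon,\delta)$-optimal with at most $R$ rounds, and its number of samples is
\[
\tO\left(\frac{SAH^3}{\epsilon^2}\Big(1+\frac S{R^2}\Big)\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:crl}.\end{proof}

\begin{remark}
Neither theorem needs Slater's condition. With $R=1$, Theorem~\ref{thm:crl} already improves the bound of \cite{source} by a factor $A$.
\end{remark}

\subsection{The Lower Bound}\label{sec:low}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Let $m,R\ge1$ and $R_0=\min\{R,m^{1/3}\}$. Suppose
\[
A\ge2,\qquad H\ge\max\{2,\log_AS\},\qquad S\ge CmR_0^2,\qquad \epsilon\le cH/R_0.
\]
If an $R$-round algorithm uses $N$ samples and is $(\epsilon,1/3)$-optimal on every feasible SICMDP with $Y=[0,1]^m$ and $L_y\le m$, then
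\[
N\ge c\,\frac{SAH^3}{\epsilon^2}\Big(1+\frac m{R^3\log(SA)}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

In the hard instance, the transition law of a pair hides a codeword. The constraints say that a policy which uses this pair must also use a second pair, named by the codeword. This creates a chain of $2R$ links. Each link gets about $m/R$ bits of the index $y$ and a $1/R$ share of the occupancy. Its signal must therefore have size about $R\epsilon$, and for constant $H$ it takes about $(m/R)/(R\epsilon)^2$ samples to decode. With only $R$ rounds, the learner must decode half of the links before knowing where they are. It therefore has to decode a constant fraction of all pairs.

\begin{corollary}[The cubic law]\label{cor:cubic}
Let $A\ge2$, $H\ge\max\{2,\log_AS\}$, $S\ge Cm^{5/3}$ and $\epsilon\le cHm^{-1/3}$. For every $R\ge1$, the minimax $R$-round sample complexity over the class in Theorem~\ref{thm:low} is
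\[
\frac{SA}{\epsilon^2}\Big(1+\frac m{R^3}\Big),
\]
up to logarithmic factors and powers of $H$. If $H$ is polylogarithmic, then $\widetilde\Theta(m^{1/3})$ rounds are necessary and sufficient for sample complexity $\tO(SA/\epsilon^2)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:low} with Theorem~\ref{thm:cpo}, applied with $\min\{R,\lceil m^{1/3}\rceil\}$ rounds.
\end{proof}

\begin{corollary}[Unrestricted constraints]\label{cor:free}
Let $S$ be sufficiently large, $A\ge2$, $H\ge\max\{2,\log_AS\}$, $R\le S^{1/5}$ and $\epsilon\le cH/R$. Over all feasible SICMDPs, the minimax $R$-round sample complexity lies between
\[
\widetilde\Omega\Big(\frac{S^2AH^3}{R^5\epsilon^2}\Big)\qquad\text{and}\qquad\tO\Big(\frac{S^2AH^3}{R^2\epsilon^2}\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:low} with $m=\lfloor S/(CR^2)\rfloor$, and Theorem~\ref{thm:crl}.
\end{proof}

\begin{remark}
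The exponent of $S$ in the bound of \cite{source} therefore cannot be lowered by any algorithm with $S^{o(1)}$ rounds. The obstruction also applies to learning from trajectories. A batch of trajectories of length $h$ can be generated in $h$ rounds, so $R$ batches are subject to Theorem~\ref{thm:low} with $hR$ in place of $R$.
\end{remark}

\section{Conclusion}
An $m$-dimensional continuum of constraints multiplies the sample complexity of $R$-round reinforcement learning by $1+m/R^3$. Sample-optimal learning therefore needs polynomially many rounds, while one round suffices without constraints. Two gaps remain. We have not matched the power of $H$ in Corollary~\ref{cor:cubic}. For unrestricted $Y$, we have only placed the exponent of $R$ between $2$ and $5$.

\appendix
\section{Omitted Proofs in Sections~\ref{sec:model} and~\ref{sec:alg}}\label{app:common}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
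Let $z^*=V_r^{\pi^*}(\mu)/H$. Accept $z$ if the solution of $\gF_z$ has $\hat v\le\frac12+11\alpha$. Every $z\le z^*$ is accepted, because $\pi^*$ shows that $v\le\frac12$. The policy of an accepted $z$ has $F(\nu_{\hat\pi})\le\frac12+22\alpha$. Its violations are therefore at most $44\alpha H$, and its reward is at least $H(z-44\alpha)$.

Solve $\gF_0$, and then bisect $[0,1]$, keeping an accepted left endpoint. The right endpoint stays at least $z^*$. After $J-1$ bisections the left endpoint is at least $z^*-\alpha$, and we output its policy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
A pair can be closed only while its quota is one of $q_0,2q_0,\dots,2^{\iota-1}q_0$, and at most $p$ times for each value. This proves (i).

A doubling from $q$ to $2q$ follows $p$ steps in which the pair $x$ had quota $q$ and was closed. In each of them $\Lambda w_t(x)\ge q$. Hence the total growth of the quotas is at most $(\Lambda/p)\sum_tw_t(C_t)\le U$. The divisibility rule opens $W$ phases. Any other phase is opened because the quotas grew by more than $U/W$ during the preceding phase, which happens at most $W-1$ times.
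\end{proof}

\paragraph{Conventions for the upper bounds.}
We analyze the \emph{ideal run}, in which every store is an infinite stream of independent answers read in order. We then show that, on a good event, the ideal run stays within the refill levels and the budgets. Under the obvious coupling, the real run agrees with it on that event.

The good event is an intersection of $\mathrm{poly}(SA,H,1/\alpha,\iota)$ events, each failing with probability $O(e^{-\iota})$. For large $C_0$, it holds in all $J$ calls with probability at least $1-\delta$. Large $C_0$ also gives $\iota\ge\log(SA)$ and $2^{\iota-1}\ge B$.

We write $\EB'$ for expectation conditional on everything that precedes the draw in question. We fix a stationary policy $\pi^\circ$ with occupancy measure $\nu^\circ$ and $F(\nu^\circ)=v$.

\section{Omitted Proofs in Section~\ref{sec:cpo}}\label{app:cpo}

\begin{proof}[Proof of Theorem~\ref{thm:cpo}]
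Write $\nu_t=\nu_{\pi_t}$ and
\[
\bar\nu=\frac1T\sum_t\nu_t=\nu_{\hat\pi},\qquad a=\frac1T\sum_t\ip{\nu_t}{\bar f_t},\qquad \kappa=\frac HT\sum_t\nu_t(C_t).
\]
Since $\PB(G\ge\bar H)\le e^{-\iota}$, the good event may require all lengths to be less than $\bar H$. We have $\eta\le\alpha$ and $W\le R\le1/\alpha$, so $\eta W\le1$.

\medskip\noindent\emph{Step 1: closed pairs have large occupancy.}
A guarded rollout in step $t$ adds at most $H\nu_t(x)/W_t(x)$ to the load of $x$ in conditional expectation. Apply \eqref{eq:mult} of Lemma~\ref{lem:freedman} to these increments, truncated at $\bar H$. On the good event, every load is at most $\frac32BH\nu_t(x)/W_t(x)+2\bar H\iota$. A closed pair has load at least $q_t(x)/W_t(x)$, and this threshold is at least $q_0\ge4\bar H\iota$. Therefore
\[
q_t(x)\le3BH\nu_t(x)\qquad\text{for all }x\in C_t.
\]
So Lemma~\ref{lem:quota} applies with $w_t=\nu_t$ and $\Lambda=3BH$. Part (i) gives
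\begin{equation}\label{eq:toll}
\frac{2H}T\sum_t\nu^\circ(C_t)\le\frac{2Hp\iota}T\le4\alpha.
\end{equation}

\medskip\noindent\emph{Step 2: the policy player.}
The loss $\ell_t$ takes values in $[0,3H]$ and is fixed before the table is read. Each table rollout has the correct marginal law, so $\EB'\widehat Q_t=Q^{\pi_t}_{\ell_t}/H$, where $Q^{\pi_t}_{\ell_t}$ is the discounted action value function. Put
\[
Z_t=\sum_s\nu^\circ(s)\,\big\langle\pi_t(\cdot\mid s)-\pi^\circ(\cdot\mid s),\ \widehat Q_t(s,\cdot)\big\rangle\in[-3H,3H].
\]
The performance difference lemma \cite{kl} states that $\ip{\nu_t-\nu^\circ}{\ell_t}=H\EB'Z_t$. The regret bound of Hedge at each state \cite[Theorem~2.2]{cbl} gives $\sum_tZ_t\le\zeta^{-1}\log A+\zeta T(3H)^2/8$. By the Azuma--Hoeffding inequality, $\sum_t(\EB'Z_t-Z_t)\le6H\sqrt{T\iota/2}$ on the good event. Thus
\[
\frac1T\sum_t\ip{\nu_t-\nu^\circ}{\ell_t}\le8H^2\sqrt{\iota/T}\le\alpha.
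\]
Together with \eqref{eq:toll} and $\ip{\nu^\circ}{\bar f_t}\le v$, this yields
\begin{equation}\label{eq:pol}
a+2\kappa\le v+5\alpha.
\end{equation}

\medskip\noindent\emph{Step 3: bias and variance of guarded rollouts.}
Couple a guarded rollout with a full rollout that is independent of the permit. Given the full path, the mean of $\omega$ is $1$ if the path avoids the currently closed pairs, and $0$ otherwise. The probability of meeting a set $C$ is at most $H\nu_t(C)$, and the currently closed set is contained in $C_t$. Hence, for every $f\in\gF$,
\begin{equation}\label{eq:bias}
\ip{\nu_t}f-H\nu_t(C_t)\le\EB'g_{t,i}(f)\le\ip{\nu_t}f.
\end{equation}

The quota of each pair in $N_t$ has doubled at least once in the current phase. By the definition of a phase,
\begin{equation}\label{eq:new}
\sum_{x\in N_t}q_t(x)\le2\|q_t-q_\tau\|_1\le2U/W.
\end{equation}
At most $\lceil q_t(x)/W\rceil\le2q_t(x)/W$ rollouts add load to a pair $x\in N_t$ before it is closed. So at most $4U/W^2$ completed rollouts meet $N_t$, and $\sum_i\omega_{t,i}^2\le B+4U\le5U$ in every step. Applying \eqref{eq:mult} to $\omega_{t,i}^2\in[0,W^2]$ gives, on the good event,
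\begin{equation}\label{eq:var}
\sum_{t,i}\EB'\omega_{t,i}^2\le10TU+4W^2\iota.
\end{equation}

\medskip\noindent\emph{Step 4: the constraint player.}
Let $\mathcal E=10\eta TU+5d/\eta=15\sqrt{dTU}$. Since $d\le BH^3$, we have $\mathcal E/(TB)\le15\sqrt{24H^4\iota/T}\le\alpha$.

Apply \eqref{eq:free} with $z=d$ to $g_{t,i}(f)$ for each $f$, and to $\ip{\lambda_{t,i}}{g_{t,i}}$. The total failure probability is at most $4e^{-\iota}$. By \eqref{eq:var} and $\eta W\le1$, each of these sums is within $\mathcal E$ of the sum of its conditional means. Also, since $0\le\eta g_{t,i}\le1$, the usual potential argument with $e^\xi\le1+\xi+\xi^2$ gives
\[
\max_f\sum_{t,i}g_{t,i}(f)-\sum_{t,i}\ip{\lambda_{t,i}}{g_{t,i}}\le\frac{\log|\gF|}\eta+\eta\sum_{t,i}\omega_{t,i}^2\le\mathcal E.
\]
Combining these facts with \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:con}
F(\bar\nu)-\kappa\le\hat v+2\alpha,\qquad \hat v\le a+\alpha.
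\end{equation}
From \eqref{eq:pol} and \eqref{eq:con}, $F(\bar\nu)+\kappa\le v+8\alpha$. Since $F(\bar\nu)\ge v$, it follows that $\kappa\le8\alpha$. The same inequalities then give
\[
F(\bar\nu)-10\alpha\le\hat v\le v+6\alpha.
\]
So the output is a $10\alpha$-solution of the finite game.

\medskip\noindent\emph{Step 5: rounds and samples.}
We have $(\Lambda/p)\sum_t\nu_t(C_t)=3BT\kappa/p\le24BH\iota=U$. By Lemma~\ref{lem:quota}(ii), there are at most $2W-1$ phases and $\|q_T\|_1\le SAq_0+U$.

A load exceeds its closing threshold by less than $\bar H$, so step $t$ reads at most $2q_t(x)/W_t(x)$ answers from the buffer of $x$. If $x\notin N_t$, then $q_t(x)\le q_\tau(x)+Wq_0$. If $x\in N_t$, then \eqref{eq:new} gives $q_t(x)/W\le2U/W^2\le Wq_0$. A phase has at most $T/W$ steps, so it reads at most $2T(q_\tau(x)/W+q_0)$ answers at $x$. This is the refill level.

Refill levels never decrease. Hence the number of answers bought for the buffers is at most the number read plus the sum of the last refill levels. Including the table, one call uses at most
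\[
T\big(SA\bar H+B\bar H+4SAq_0+2U\big)=\tO\left(\frac1{\epsilon^2}\Big(SAH^7+dH^4+\frac{SA\,dH^4}{W^3}\Big)\right)
\]
samples. Finally $d=\tO(\min\{m,SA\})$ and $W\ge R/(2J)$, so Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:crl}}\label{app:crl}
For $V\in\RB^{\gS}$, a pair $x=(s,a)$ and a restart transition $s'$ from $x$, define
\[
D_V(x)=\EB[V(s')-V(s)],\qquad E_V(x)=\EB[(V(s')-V(s))^2].
\]
The flow equations say that $\ip{\nu_\pi}{D_V}=0$ for all $\pi$ and $V$. The next lemma is a converse. It is a form of the total variance argument of \cite{azar} for vectors that need not be occupancy measures.

\begin{lemma}\label{lem:round}
Let $w$ be a positive probability vector on $\gX$, and let $\pi(a\mid s)\propto w(s,a)$. Some $V\in\gV$ satisfies
\[
\ip w{D_V-8\eta E_V}\ge\|\nu_\pi-w\|_1-2\alpha.
\]
\end{lemma}
\begin{proof}
Let $g=2\cdot\ind\{\nu_\pi>w\}$, and let $V_0\in[0,2H]^{\gS}$ be the value function of $g$ under $\pi$. The Bellman equation gives
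\[
\sum_a\pi(a\mid s)\,(g+D_{V_0})(s,a)=\ip{\nu_\pi}g\qquad\text{for every }s.
\]
Hence $\ip w{D_{V_0}}=\ip{\nu_\pi-w}g=\|\nu_\pi-w\|_1$, and $|\sum_a\pi(a\mid s)D_{V_0}(s,a)|\le2$. The identity $D_{V_0^2}(s,a)=2V_0(s)D_{V_0}(s,a)+E_{V_0}(s,a)$ then yields $\ip w{D_{V_0^2}}\ge\ip w{E_{V_0}}-8H$.

Let $V$ be $V_0+64\eta V_0^2$, rounded down to multiples of $\alpha$. The map $\xi\mapsto\xi+64\eta\xi^2$ sends $[0,2H]$ into $[0,3H]$ and is $2$-Lipschitz there. So $V\in\gV$, and
\[
D_V\ge D_{V_0}+64\eta D_{V_0^2}-\alpha,\qquad E_V\le8E_{V_0}+2.
\]
In $\ip w{D_V-8\eta E_V}$ the terms in $E_{V_0}$ cancel. The remaining loss is at most $512\eta H+16\eta+\alpha\le2\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crl}]
Put
\[
\kappa=\frac HT\sum_tw_t(C_t),\qquad a=\frac1T\sum_t\ip{w_t}{D_{V_t}-6\eta E_{V_t}}.
\]
Lemma~\ref{lem:quota} applies with $\Lambda=B$. Part (i) gives $(10H/T)\sum_t\nu^\circ(C_t)\le2\alpha$.

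\medskip\noindent\emph{Step 1: the occupancy player.}
Apply Lemma~\ref{lem:mw} to $w_t$, with comparator $\nu^\circ$ and $z=\iota$. Since $|\eta\ell_t|\le\frac12$, we have $1/(1+\eta\ell_t)\le1-\eta\ell_t+2\eta^2\ell_t^2$. So, on the good event,
\[
\sum_t\EB'\ip{w_t}{\ell_t-2\eta\ell_t^2}\le\sum_t\EB'\ip{\nu^\circ}{\ell_t}+3\iota/\eta.
\]
Here $\EB'\ell_t^2\le3(1+E_{V_t}+100H^2\ind_{C_t})$, $600\eta H\le1$ and $\ip{\nu^\circ}{D_{V_t}}=0$. Using the convexity of $F$, we get
\begin{equation}\label{eq:w}
F(\bar w)+a+9\kappa\le v+2\alpha+6\eta+\frac{3\iota}{\eta T}.
\end{equation}

\medskip\noindent\emph{Step 2: the flow player.}
Let $w_t'$ be $w_t$ with the coordinates in $C_t$ set to zero. In the update of $\lambda$ we have $|\xi|\le1/200$, and so $1/(1+\xi-6\xi^2)\le1-\xi+8\xi^2$. Apply Lemma~\ref{lem:mw} with $z=d$ to every point mass on $\gV$, taking the multiplier to be $1$ when $x\in C_t$. The total failure probability is $2e^{-\iota}$. For all $V\in\gV$ we obtain
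\[
B\sum_t\ip{w_t'}{D_V-8\eta E_V}\le\sum_{t,i}\sum_{V'}\lambda_{t,i}(V')\ip{w_t'}{D_{V'}-6\eta E_{V'}}+\frac{3d}\eta.
\]
The function $V'\mapsto D_{V'}-6\eta E_{V'}$ is concave, so the sum on the right is at most $B\sum_t\ip{w_t'}{D_{V_t}-6\eta E_{V_t}}$. Both integrands are bounded by $4H$ in absolute value. Replacing $w_t'$ by $w_t$ on both sides gives
\begin{equation}\label{eq:V}
\ip{\bar w}{D_V-8\eta E_V}\le a+8\kappa+\frac3{\eta T}\qquad\text{for all }V\in\gV.
\end{equation}

\medskip\noindent\emph{Step 3: accuracy.}
Since $(3\iota+3)/(\eta T)\le\alpha$, Lemma~\ref{lem:round}, \eqref{eq:w} and \eqref{eq:V} imply
\[
F(\bar w)+\|\nu_{\hat\pi}-\bar w\|_1+\kappa\le v+6\alpha.
\]
The functions in $\gF$ take values in $[0,1]$, so $v\le F(\nu_{\hat\pi})\le F(\bar w)+\frac12\|\nu_{\hat\pi}-\bar w\|_1$. Therefore $\frac12\|\nu_{\hat\pi}-\bar w\|_1+\kappa\le6\alpha$, and the output is a $6\alpha$-solution.

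\medskip\noindent\emph{Step 4: rounds and samples.}
We have $(B/p)\sum_tw_t(C_t)=BT\kappa/(Hp)\le60B\iota=U$. So there are at most $2W-1$ phases, and $\|q_T\|_1\le SA\iota+U$.

In step $t$, a pair $x\notin C_t$ is drawn at most $q_t(x)$ times in expectation. By \eqref{eq:mult}, on the good event it is drawn at most $\frac32q_t(x)+2\iota\le4q_t(x)$ times. Within a phase $q_t(x)\le q_\tau(x)+U/W$, and $q_t=q_\tau$ if every step opens a phase. Hence no buffer runs out. Counting as in Appendix~\ref{app:cpo}, one call uses
\[
\tO\big(T(SA+B+SAB/W^2)\big)
\]
samples, and the last term is absent if $W$ was reduced to $T_0$. Since $T=\tO(H^3/\epsilon^2)$ and $B=\tO(S)$, Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:low}}\label{app:low}
We need a query bound for pointer chasing. We use permutations because the paths of random functions merge, which would help the learner.

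\begin{lemma}\label{lem:chase}
Let $\phi_1,\dots,\phi_{2R}$ be independent uniform permutations of $[K]$. Put $i_1=1$ and $i_{j+1}=\phi_j(i_j)$. Opening the entry $(j,i)$ reveals $\phi_j(i)$. An algorithm that opens at most $Q$ entries in $R$ rounds guesses $i_{2R+1}$ with probability at most $4Q/(KR)+2/K$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and never reopens an entry. Whenever its number of opened entries in a layer $j$ would reach $K/2$, let it open the whole layer in that round. It now opens at most $2Q$ entries.

Call the entries $(j,i_j)$ path entries. Consider a transcript after some number of rounds in which a path entry is still unopened, and let $j_0$ be the first layer where this happens. The transcript determines $j_0$ and $i_{j_0}$. Given the transcript, the permutations are independent and uniform among the consistent ones. More than $K/2$ entries of layer $j_0$ are unopened. So $i_{j_0+1}$ is uniform on more than $K/2$ values, independently of the later permutations. As these are bijections,
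\begin{equation}\label{eq:flat}
\PB(i_j=i\mid\text{transcript})\le2/K\qquad\text{for all }j>j_0\text{ and }i\in[K].
\end{equation}

Let $X$ count the path entries that are opened in a round at whose start their layer is beyond $j_0$. By \eqref{eq:flat}, $\EB X\le4Q/K$. Each round opens at most one other path entry. So all $2R$ path entries are opened only if $X\ge R$, which has probability at most $4Q/(KR)$. Otherwise, \eqref{eq:flat} bounds the conditional probability of a correct guess by $2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We take $C$ large and $c$ small.

\medskip\noindent\emph{Step 1: trees, arms and sinks.}
A \emph{tree} has $n_0$ leaves, all at depth $\ell=\lceil\log_An_0\rceil$. At an internal state, each action moves deterministically to a child, and every child is reachable. Such a tree exists with $\sum_{i=0}^{\ell}\lceil n_0/A^i\rceil\le3n_0$ states. Since $\ell\le H+1$ and $H\ge2$, we have $\gamma^\ell\ge1/8$.

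The $K=n_0A$ pairs at the leaves are called \emph{arms}. Each tree has its own $2D$ absorbing \emph{sinks} $(e,\sigma)\in[D]\times\{\pm1\}$. An arm has a label $\theta\in\{\pm1\}^D\cup\{0\}$. It stays at its leaf with probability $\gamma$, and otherwise moves to a sink drawn from
\[
p_\theta(e,\sigma)=\frac{1+\beta\sigma\theta_e}{2D}.
\]
Let $P_\theta$ be the law of one answer at this arm, which is either ``stay'' or a sink.

The MDP consists of $n_1$ trees, and $\mu$ is uniform on their roots. Any remaining states are unreachable and absorbing. Under every policy, the arms of each tree have total occupancy
\[
\rho=\frac{1-\gamma}{n_1}\sum_{h\ge0}\gamma^{\ell+2h}=\frac{\gamma^\ell}{n_1(1+\gamma)}\ge\frac1{16n_1}.
\]
Write the occupancy of arm $i$ of tree $j$ as $\rho w_{j,i}$, and its label as $\theta_{j,i}$. Then $w_j$ is a probability vector that depends on the policy but not on the labels. By the flow equation, a sink $z$ of tree $j$ has occupancy
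\begin{equation}\label{eq:sink}
\gamma\rho\sum_iw_{j,i}\,p_{\theta_{j,i}}(z).
\end{equation}
We choose $\beta=16\epsilon/(H\gamma\rho)\le512n_1\epsilon/H$. In both uses below, $\beta\le1/2$.

\medskip\noindent\emph{Step 2: the unconstrained term.}
This step is the standard best-arm argument. Take $n_1=D=1$, $n_0=\lfloor S/6\rfloor$ and vacuous constraints. The reward is $1$ at the sink with $\sigma=1$, and $0$ elsewhere. One arm $i$ has label $1$ and the others have label $0$. By \eqref{eq:sink}, the suboptimality of a policy is $8\epsilon(1-w_{1,i})$. So the largest coordinate of $w_1$ under an $\epsilon$-optimal policy identifies $i$.

When all labels are $0$, some arm $i$ is queried at most $4N/K$ times in expectation and is named with probability at most $4/K$. Since $\mathrm{KL}(P_0\|P_1)\le\beta^2/H$, Pinsker's inequality gives $2/3\le4/K+\sqrt{2N\beta^2/(KH)}$. Hence $N=\Omega(SAH^3/\epsilon^2)$.

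This proves the theorem if $m\le100R^3\log(SA)$. From now on $m>100R^3\log(SA)$, so $R_0=R$. It remains to show that $N=\Omega\big(SAH^3m/(R^3\epsilon^2)\big)$.

\medskip\noindent\emph{Step 3: a code that hides its classes.}
Set
\begin{gather*}
L=2R,\qquad n_1=L+1,\qquad n_0=\Big\lfloor\frac S{12L}\Big\rfloor,\qquad b=\Big\lfloor\frac m{2L}\Big\rfloor,\\
M=2^b,\qquad D=512bL^2,\qquad n=\Big\lfloor\frac{H\log M}{2\beta^2}\Big\rfloor.
\end{gather*}
The trees use at most $S/2$ states, and the sinks use $2D(L+1)\le3072mR^2\le S/2$. Also $M\ge(SA)^{16}$, $b\ge m/(8R)$, $K\ge16$ and $KR\ge SA/48$.

We claim that there is a code $\gC\subset\{\pm1\}^D$, divided into classes $\gC_1,\dots,\gC_K$ of size $M$, and a law $\bar\Pi$ such that
\begin{align}
|\ip\theta{\theta'}|/D&\le\frac1{8L}&&\text{for distinct }\theta,\theta'\in\gC,\label{eq:orth}\\
\|\Pi_i-\bar\Pi\|_1&\le4KM^{-1/4}&&\text{for all }i,\text{ where }\Pi_i=\frac1M\sum_{\theta\in\gC_i}P_\theta^{\otimes n}.\label{eq:hide}
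\end{align}

Draw the $KM\le2^{2b}$ codewords independently and uniformly. By Hoeffding's inequality, the probability that some two draws violate the bound in \eqref{eq:orth} is at most $2^{4b}e^{-4b}<1/2$. Let $\bar\Pi=\EB_\theta P_\theta^{\otimes n}$ for uniform $\theta\in\{\pm1\}^D$. For every such $\theta$, $\sum_oP_\theta(o)^2/P_0(o)=1+\beta^2/H$. A variance bound for each outcome and the Cauchy--Schwarz inequality give
\[
\EB\|\Pi_i-\bar\Pi\|_1\le\sum_o\sqrt{\frac{\EB_\theta P_\theta^{\otimes n}(o)^2}M}\le\sqrt{\frac{(1+\beta^2/H)^n}M}\le M^{-1/4}.
\]
By Markov's inequality and a union bound, \eqref{eq:hide} fails with probability at most $1/4$. This proves the claim. Fix such a code, and let $h(\theta)\in[K]$ be the class of $\theta$.

\medskip\noindent\emph{Step 4: the instances.}
Draw independent uniform permutations $\phi_1,\dots,\phi_L$ of $[K]$, and define $i_1,\dots,i_{L+1}$ as in Lemma~\ref{lem:chase}. For $j\le L$, draw each $\theta_{j,i}$ independently and uniformly from $\gC_{\phi_j(i)}$. All labels in tree $L+1$ are $0$. The reward is zero.

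For $y=(y_1,\dots,y_L)\in\gC^L$, define $\tilde c_y$ as follows.
\begin{itemize}
\item At the sink $(e,\sigma)$ of a tree $j\le L$, it equals $\sigma(y_j)_e$.
\item At arm $1$ of tree $1$, and at arm $h(y_j)$ of tree $j+1$ for each $j\le L$, it equals $-\gamma\beta$.
\item Elsewhere it is zero.
\end{itemize}
Put $c_y=(1+\tilde c_y)/2$ and $u_y=\frac H2(1-\frac78\gamma\beta\rho)$. These constraints depend only on the code, and not on the random labels. By \eqref{eq:sink} and the choice of $\beta$,
\[
V^\pi_{c_y}(\mu)-u_y=8\epsilon\Big(\Gamma_y+\frac78\Big),\qquad
\Gamma_y=-w_{1,1}+\sum_{j=1}^L\Big(\sum_iw_{j,i}\frac{\ip{\theta_{j,i}}{y_j}}D-w_{j+1,h(y_j)}\Big).
\]
Since $|\gC|^L\le2^m$, we can index the constraints by $\{0,1\}^m$, with repetitions. Multilinear interpolation extends them to $Y=[0,1]^m$, with $L_y\le m$ and the same largest violation.

Each instance is feasible. Consider the policy with $w_{j,i_j}=1$ for all $j$. The $j$th summand of $\Gamma_y$ is $0$ if $y_j=\theta_{j,i_j}$, and is at most $1/(8L)$ otherwise, by \eqref{eq:orth}. So $\Gamma_y\le-7/8$.

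Conversely, take any policy and let $y_j=\theta_{j,i_j}$, so that $h(y_j)=i_{j+1}$. By \eqref{eq:orth}, the sum telescopes:
\[
\Gamma_y\ge-w_{1,1}+\sum_{j=1}^L\Big(w_{j,i_j}-\frac1{8L}-w_{j+1,i_{j+1}}\Big)=-w_{L+1,i_{L+1}}-\frac18.
\]
A violation of at most $\epsilon$ means $\Gamma_y\le-3/4$, and hence $w_{L+1,i_{L+1}}\ge5/8$. So the largest coordinate of $w_{L+1}$ under the learner's output names $i_{L+1}$ with probability at least $2/3$.

\medskip\noindent\emph{Step 5: reduction to pointer chasing.}
Generate an infinite stream of answers for each arm of the first $L$ trees. All other transition laws are known. Given the permutations, the streams are independent. The law of the stream of $(j,i)$ depends only on $\phi_j(i)$, and its first $n$ answers have law $\Pi_{\phi_j(i)}$.

Now modify the experiment. Draw the first $n$ answers of each stream from $\bar\Pi$, independently of the permutations and of each other. Draw the rest of the stream from its original conditional law given these answers and $\phi_j(i)$. By \eqref{eq:hide}, the joint law of the permutations and streams changes in total variation by at most
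\[
2LK^2M^{-1/4}\le2/(SA)^2\le1/100.
\]

The modified experiment can be simulated in the model of Lemma~\ref{lem:chase}. We open $(j,i)$ in the round in which the total number of queries to that arm first exceeds $n$. This opens at most $N/(n+1)$ entries in $R$ rounds. Therefore
\[
\frac23-\frac1{100}\le\frac{4N}{(n+1)KR}+\frac2K.
\]
Since $K\ge16$, we conclude that
\[
N\ge\frac{KR(n+1)}8\ge\frac{KR\,H\log M}{16\beta^2}=\Omega\Big(\frac{SAH^3m}{R^3\epsilon^2}\Big),
\]
where we used $KR\ge SA/48$, $b\ge m/(8R)$ and $\beta\le1536R\epsilon/H$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[A form of Freedman's inequality \cite{freedman}]\label{lem:freedman}
Let $X_1,\dots,X_n$ be adapted with values in $[0,b]$. Let $0<\eta\le1/b$ and $z>0$. Each of the following holds with probability at least $1-2e^{-z}$:
\begin{align}
\Big|\sum_i(X_i-\EB'X_i)\Big|&\le\eta\sum_i\EB'X_i^2+z/\eta,\label{eq:free}\\
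\Big|\sum_i(X_i-\EB'X_i)\Big|&\le\frac12\sum_i\EB'X_i+2bz.\label{eq:mult}
\end{align}
\end{lemma}
\begin{proof}
Since $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, we have $\EB'\exp(\pm\eta(X_i-\EB'X_i))\le\exp(\eta^2\EB'X_i^2)$. Markov's inequality for the two resulting supermartingales gives \eqref{eq:free}. Taking $\eta=1/(2b)$ gives \eqref{eq:mult}.
\end{proof}

\begin{lemma}\label{lem:mw}
Let $p_1$ be uniform on a finite set $I$, and let $p_{t+1}(i)\propto p_t(i)M_t(i)$. Suppose the multipliers $M_t(i)$ are adapted and bounded above and below by positive constants. For every fixed probability vector $p^*$ and every $z>0$, with probability at least $1-2e^{-z}$,
\[
\sum_{t=1}^n\EB'\big[\ip{p_t}{M_t-1}+\ip{p^*}{1/M_t-1}\big]\ge-\log|I|-2z.
\]
\end{lemma}
\begin{proof}
Expanding $\ip{p^*}{\log p_{n+1}}\le0$ and applying Jensen's inequality gives
\[
\sum_t\log\ip{p_t}{M_t}+\sum_t\log\ip{p^*}{1/M_t}\ge-\log|I|.
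\]
For positive adapted $Z_t$, the product $\prod_tZ_t\exp(-\EB'(Z_t-1))$ is a supermartingale. Hence $\sum_t\log Z_t\le\sum_t\EB'(Z_t-1)+z$ with probability at least $1-e^{-z}$. Apply this to both sums.
\end{proof}

\end{document}
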